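# The Price of Sharing One-Sided Noise: Tight Bounds under Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A single trusted party can hide a count under $(\epsilon,\delta)$-Differential Privacy (DP) with about $L/\epsilon$ dummy messages, where $L=\log(1/\delta)$. Xiao, Wan, Shi and Devadas (CCS 2025) showed that this is optimal. We ask how much of this efficiency survives when $n$ parties send the dummies and a fraction $\beta$ of them reveal their own contributions to the adversary.

For a sensitivity-one count, fixed $\epsilon$ and $\beta$, $\delta\to0$ and $n/L\to\infty$, we determine the exact leading constant of the minimal noise. The lower bound covers arbitrarily correlated shares, even shares chosen by a trusted dealer who sees the data. One data-independent scheme attains it simultaneously for every fixed moment and for the maximal magnitude. When half of the parties collude, the mean exceeds the single-party optimum by a factor of at least $5.36$, and the second moment by a factor of at least $28.8$.

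We also find the exact constant for independent, data-independent shares. It is strictly larger, and it tends to $3.3509\ldots/(1-\beta)$ as $\epsilon\to0$, against $4.62\ldots/(1-\beta)$ for the best negative binomial noise. Both constants remain optimal per release for $o(L)$ adaptive releases. When $n=o(L)$, both fall to $1/(1-\beta)$.

**CCS Concepts:** Security and privacy → Privacy-preserving protocols.

**Keywords:** One-Sided Noise, Differential Privacy, Distributed Noise Generation, Collusion, Lower Bounds

## 1 Introduction

A system that hides traffic volume can add messages but usually cannot remove them, so its noise must be *one-sided*. For one release of a count, Xiao, Wan, Shi and Devadas [13, Theorem 1] give the optimal one-sided noise. Its mass function climbs from $\delta$ at rate $\epsilon$ and then falls at the same rate. For fixed $\epsilon$, its mean is $L/\epsilon+O(1)$ and its maximal magnitude is $2L/\epsilon+O(1)$. The same distribution minimizes every moment.

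This optimum assumes that all of the noise stays secret. In anonymous communication, a main application in [13], no single sender of dummies is trusted. The dummies come from several servers [11, 12] or from the users [5, 7], and the adversary learns how many each corrupted party sent.

If contributions could be negative, a trusted setup would remove the difficulty. A dealer would sample the optimal total and hide it behind large random masks that sum to zero. But no party can send a negative number of messages. Nonnegative shares of a small total are small, and they carry information about that total.

We show that this leakage has an unavoidable cost, and we compute it. We call the limiting ratio of the minimal expected noise to $L/\epsilon$ the *price of sharing*.

### 1.1 Our Contributions

All results concern sensitivity one, fixed $\epsilon>0$, a fixed corrupted fraction $\beta\in(0,1)$, and $\delta\to0$. Write $\gamma=1-\beta$.

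**Arbitrary Shares.** When $n/L\to\infty$, the minimal expected noise is $(1+o(1))L/s_D$ for an explicit rate $s_D<\gamma\epsilon$ (Theorems 1 and 2). The minimal maximal magnitude is $(1+o(1))(L/s_D+L/\epsilon)$. For every $\epsilon$, the price $\epsilon/s_D$ is at least

$$c(\beta)=1+\min_{0<x<\gamma}\frac{\log(\gamma/x)}{\mathrm{KL}(x\,\|\,\gamma)},\tag{1}$$

and it tends to $c(\beta)$ as $\epsilon\to0$. Here $\mathrm{KL}$ is the divergence between Bernoulli distributions. The lower bound assumes nothing about the joint law of the shares.

**Independent Shares.** When $n/L\to\infty$ and the shares are independent of each other and of the data, the optimal rate is an explicit $s_I<s_D$ (Theorem 3). A dealer therefore always helps. In both models, an optimal scheme has a few parties send *bursts* of dummies, of size roughly $2/\epsilon$ for small $\epsilon$.

**Few Parties and Several Releases.** When $n=o(L)$, the price is $1/\gamma$ in both models (Theorem 4). At the same corrupted fraction, many parties thus need strictly more total noise than few. The rates $s_D$ and $s_I$ also remain optimal per release for $T=o(L)$ adaptive releases (Theorem 5).

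### 1.2 Concrete Results on Applications

For user-generated dummies, the standard choice is the negative binomial noise of Ghazi, Kumar, Manurangsi and Pagh [7], also used in [5]. The parameters proved in [7, Theorem 13] give price $15/\gamma$ as $\epsilon\to0$. No choice of its parameters gets below $4.62/\gamma$ in this limit (Remark 2). Table 1 compares this with the optima.

**Table 1: Expected noise in units of $L/\epsilon$, as $\delta\to0$ and then $\epsilon\to0$. Entries are rounded values of explicit formulas.**

| $\beta$ | $n\ll L$ | $n\gg L$, arbitrary shares | $n\gg L$, independent shares | Negative binomial (lower bound) |
|---|---|---|---|---|
| 0.01 | 1.01 | 1.42 | 3.38 | 4.67 |
| 0.1 | 1.11 | 2.06 | 3.72 | 5.14 |
| 1/3 | 1.50 | 3.60 | 5.03 | 6.94 |
| 1/2 | 2.00 | 5.37 | 6.70 | 9.25 |

These are leading constants. We make no numerical claim for a particular finite $\delta$.

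## 2 Preliminaries

### 2.1 Shared One-Sided Noise

The sensitive input is a count $f\in\mathbb N=\{0,1,\dots\}$. Two counts are adjacent if they differ by one.

**Definition 1 (Differential Privacy [3]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb E\,\phi(\mathcal M(f))\le e^\epsilon\,\mathbb E\,\phi(\mathcal M(f'))+\delta$ for all adjacent $f,f'$ and all tests $\phi$ with values in $[0,1]$.

**Definition 2 (Sharing Scheme).** A scheme assigns to each $f$ a distribution of shares $(Z_1,\dots,Z_n)\in\mathbb N^n$. It releases $f+Z$, where $Z=\sum_iZ_i$. It is *$(\epsilon,\delta,t)$-private* if the view
$$\big((Z_i)_{i\in C},\ f+Z\big)$$
is $(\epsilon,\delta)$-DP for every coalition $C$ with $|C|\le t$. It is *oblivious* if the distribution does not depend on $f$. It is *independent* if it is oblivious and its shares are independent.

An oblivious scheme works for any integer-valued function of sensitivity one.

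Throughout, $t=\beta n$ is an integer, logarithms are natural, and $\delta$ is sufficiently small in terms of $\epsilon$ and $\beta$. We write $\|Z\|_k=(\mathbb EZ^k)^{1/k}$ for an integer $k\ge1$. Constants in $O(\cdot)$ depend only on $\epsilon$, $\beta$ and $k$. Since $\|Z\|_k\ge\mathbb EZ$, our lower bounds on the mean apply to every moment.

For discrete $V$ and integer-valued $S$ with joint mass function $p$, define the *left and right defects*
$$\Delta^{-}_u(S|V)=\sum_{v,m}\big(p(v,m)-e^up(v,m-1)\big)_+,$$
$$\Delta^{+}_u(S|V)=\sum_{v,m}\big(p(v,m)-e^up(v,m+1)\big)_+.$$
The view $(V,f+S)$ is $(\epsilon,\delta)$-DP exactly when both defects at $u=\epsilon$ are at most $\delta$.

The negative binomial law $\mathrm{NB}(r,q)$ has mass $\binom{j+r-1}{j}(1-q)^rq^j$ at $j\in\mathbb N$. For fixed $q$, the real parameter $r>0$ adds under independent sums.

### 2.2 The Two Rates

For $u\ge0$, let
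$$d(u)=\mathrm{KL}(\gamma e^{-u}\|\gamma)=-\gamma ue^{-u}+(1-\gamma e^{-u})\log\frac{1-\gamma e^{-u}}{1-\gamma},$$
$$g(u)=1-(1+u)e^{-u}.$$
Both functions are bounded, strictly increasing and zero at $0$. Also $0\le g'\le1$.

For each integer $b\ge1$, let $s_b\in(0,\epsilon)$ be the unique solution of
$$s_b\,b=d\big((\epsilon-s_b)b\big).\tag{2}$$
The *dealer rate* and the *independent rate* are
$$s_D=\max_{b\ge1}s_b,\qquad s_I=\gamma\max_{b\ge1}\frac{g(\epsilon b)}{b}.\tag{3}$$
The maxima exist because $d$ and $g$ are bounded.

**Proposition 1 (Comparison of Rates).** *For all $\epsilon>0$ and $\beta\in(0,1)$, we have $s_I<s_D<\gamma\epsilon$. Moreover,*
$$\frac{\epsilon}{s_D}\ge c(\beta),\qquad\frac{\epsilon}{s_I}\ge\frac1\gamma\min_{u>0}\frac{u}{g(u)}=\frac{3.3509\ldots}{\gamma},$$
*and both bounds become equalities in the limit $\epsilon\to0$.*

The proof is in Appendix A.

## 3 A Lesson from Bursts: Tradeoff between Exposure and Estimation

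This section gives the intuition behind (2). Suppose a dealer samples the optimal noise of [13] and must hand it out. If one party receives all of it, a random coalition sees the total with probability $\beta$. If each dummy goes to a random party, the coalition holds a large random sample and estimates the total too well.

Between these extremes, the dealer can hand out $K$ bursts of size $b$, with $\Pr(K=x)\propto e^{\sigma x}$ on an interval starting at $0$. The mass at $0$ must be about $\delta$, so the total noise is about $bL/\sigma$.

Suppose the coalition sees $j$ bursts. The likelihood ratio between $h$ and $h-1$ hidden bursts is
$$e^{\sigma}\cdot\frac{\gamma(j+h)}{h}.\tag{4}$$
One burst corresponds to $b$ unit shifts, so we can afford a ratio of $e^{\epsilon b}$. The first factor in (4) uses $\sigma$ of this budget and leaves $v=\epsilon b-\sigma$ for the second.

The second factor exceeds $e^v$ when the hidden fraction of bursts falls below $\gamma e^{-v}$. Given $K=x$, this has probability about $e^{-x\,d(v)}$. Since $\Pr(K=x)\approx\delta e^{\sigma x}$, failures stay at level $\delta$ as long as $\sigma\le d(v)$. Equality gives (2), with $\sigma=s_bb$.

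Two things remain to be shown. First, no other way of splitting the noise may do better. Second, noise in multiples of $b$ reveals $f\bmod b$, and this must be repaired at negligible cost.

## 4 Optimal Noise with Arbitrary Shares

### 4.1 Lower Bound

**Theorem 1 (Lower Bound for Arbitrary Shares).** *Let $n\ge2L/\beta^2$ and $\mathcal E=\sqrt{L\log L}+L\sqrt{L/n}$. Every $(\epsilon,\delta,t)$-private scheme satisfies, on every input,*
$$\mathbb EZ\ge L/s_D-O(\mathcal E).$$
*If $Z\le R$ almost surely on all inputs, then $R\ge L/s_D+L/\epsilon-O(\mathcal E)$.*

The proof is in Appendix B. The difficulty is that the law of the shares is arbitrary, and the adversary cannot see how the hidden noise is divided among the honest parties.

We therefore change the measure of the *coalition* and leave the shares alone. Under the new measure, a party with share $x$ stays honest with probability about $\gamma e^{-ax}$. The hidden shares enter the resulting likelihood ratio only through their sum. The adversary can thus evaluate that ratio from its view and a hypothesis about $f$. This gives one test that works against all schemes.

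**Remark 1 (Scope of the Bound).** The bound on the mean at input $f$ uses only the inputs $f,\dots,f+O(L^{3/2})$. For an oblivious scheme, one adjacent pair suffices.

If every share is at most $B$, the same proof applies with $\max_{b\le B}s_b$ in place of $s_D$. Bounding KL by $\chi^2$ gives $d(u)\le\gamma u^2/\beta$, so this rate is at most $\gamma\epsilon^2B/\beta$. Shares of order $1/\epsilon$ are therefore necessary to keep the price bounded as $\epsilon\to0$.

### 4.2 Matching Construction

The next lemma converts privacy for whole bursts into privacy for unit shifts. Put
$$\zeta(b,r)=(b-1)\left(1+\frac{\sin^2(\pi/b)}{\sinh^2\epsilon}\right)^{-r/2}.$$

**Lemma 1 (Smoothing).** *Let $0<\epsilon_0<\epsilon_1\le\epsilon$ and $r\ge1$, with $\zeta(b,r)\le\min\{1/2,(\epsilon_1-\epsilon_0)/3\}$. Let $H$ be integer-valued and let $W\sim\mathrm{NB}(r,e^{-\epsilon})$ be independent of $(V,H)$. Then*
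$$\Delta^-_{\epsilon_1}(bH+W|V)\le\frac{e^\epsilon}{e^{\epsilon_0b}-1}\,\Delta^-_{\epsilon_0b}(H|V),\qquad\Delta^+_\epsilon(bH+W|V)=0.$$

The proof is in Appendix C. The condition on $r$ does not involve $\delta$. In particular, $r=O(\log L)$ suffices for $\epsilon_1-\epsilon_0=1/L$, although such a $W$ alone is far from $(\epsilon,\delta)$-DP.

---
**Algorithm 1: Burst Noise**

**Input:** $\epsilon,\delta,n,t$; a mode, either *dealer* ($s=s_D$) or *independent* ($s=s_I$); a slack $\eta\in[1/L,\,s/4]$.

1. Let $b$ attain the corresponding maximum in (3).
2. *Dealer mode.* Set $\sigma=(s_D-2\eta)b$ and $\omega=\lceil(L+2\log L)/\sigma\rceil$. Draw $K\in\{0,\dots,\omega\}$ with $\Pr(K=x)\propto e^{\sigma x}$. Give each of the $K$ bursts to an independent, uniformly random party. Let $K_i$ be the number that party $i$ receives.
3. *Independent mode.* Set $\mu=(L+\log L)/g((\epsilon-2\eta)b)$. Each party independently draws $K_i\sim\mathrm{Poisson}(\mu/(\gamma n))$.
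4. Let $r$ be the least positive integer with $\zeta(b,r)\le1/(3L)$. Each party independently draws $W_i\sim\mathrm{NB}(r/(\gamma n),e^{-\epsilon})$.

**Output:** $Z_i=bK_i+W_i$.

---

**Lemma 2 (Guarantee of Algorithm 1).** *In either mode, $\|Z\|_k\le L/s+O(\eta L+\log L)$. For $|C|=t$, let $V=\sum_{i\in C}K_i$ and $S=\sum_{i\notin C}Z_i$. The coalition's shares can be generated from $V$ and coins independent of $(V,S)$, and*
$$\Delta^-_{\epsilon-\eta}(S|V)=O(\delta/L),\qquad\Delta^+_\epsilon(S|V)=0.$$

**Theorem 2 (Optimal Bounded Scheme).** *For every $n$, there is an oblivious $(\epsilon,\delta,t)$-private scheme such that, for every fixed $k$,*
$$\|Z\|_k\le L/s_D+O(\log L),\qquad\text{and always}\quad Z\le L/s_D+L/\epsilon+O(\log^2L).$$

Both proofs are in Appendix D. Theorems 1 and 2 match to leading order whenever $n/L\to\infty$. As in [13], one distribution is then optimal for all moments. Collusion slows the climb of its mass function from rate $\epsilon$ to rate $s_D$, and leaves the length $L/\epsilon$ of its right tail unchanged.

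## 5 Optimal Noise with Independent Shares

**Theorem 3 (Optimum without a Dealer).** *For every $n$, there is an independent $(\epsilon,\delta,t)$-private scheme with $\|Z\|_k\le L/s_I+O(\log L)$ for every fixed $k$. If $n\ge L$, every independent $(\epsilon,\delta,t)$-private scheme satisfies*
$$\mathbb EZ\ge L/s_I-O\big(\sqrt{L\log L}+L^2/n\big).$$

The proof is in Appendix E. The shares need not be identically distributed. Our construction is infinitely divisible, so it is also optimal to leading order among infinitely divisible laws on $\mathbb N$. For small $\epsilon$, its burst size is about $1.793/\epsilon$, where $1.793\ldots$ is the positive root of $e^u=1+u+u^2$.

**Remark 2 (Negative Binomial Noise).** Suppose the honest noise is compound Poisson with mean $O(L)$, and bursts of size $b$ have intensity $\nu_b$. Appendix E shows that privacy requires $\sum_b\nu_bg(\epsilon b)\ge L-o(L)$. For $\mathrm{NB}(r,q)$ we have $\nu_b=rq^b/b$. With $x=(1-e^{-\epsilon})q/(1-q)$, summing the series gives
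$$\frac{\sum_b\nu_bg(\epsilon b)}{\epsilon\sum_b\nu_bb}=\frac{1-e^{-\epsilon}}{\epsilon}\cdot\frac{\log(1+x)}{x}-\frac{e^{-\epsilon}}{1+x}.$$
As $\epsilon\to0$, this converges uniformly in $x$ to a function with maximum $0.2162\ldots=1/4.62\ldots$. This gives the last column of Table 1, which is about 38% above the independent optimum.

## 6 Few Parties and Composition

Theorem 1 needs many parties. The next result shows that the answer really is different when there are few.

**Theorem 4 (Few Parties).** *For every $n$, every $(\epsilon,\delta,t)$-private scheme has $\mathbb EZ\ge L/(\gamma\epsilon)-O(\log L)$ on every input. If $n\le L/4$, some independent $(\epsilon,\delta,t)$-private scheme has $\mathbb EZ\le L/(\gamma\epsilon)+O(\sqrt{nL})$.*

Now consider $T$ adaptively chosen integer queries of sensitivity one. The coalition is fixed and sees its shares in all rounds. The entire transcript must be $(\epsilon,\delta)$-DP. In an independent scheme, the parties are independent of each other, but each may reuse its randomness across rounds.

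**Theorem 5 (Composition).** *Let $s=s_D$ for schemes with a dealer and $s=s_I$ for independent schemes. For $1\le T\le s^2L/16$ and every $n$, there is an oblivious scheme of that type for $T$ adaptive releases that is $(\epsilon,\delta,t)$-private and has expected noise $L/s+O(\sqrt{TL})$ per release.*

The proofs are in Appendices F and G. When the same count is queried in every round, each release by itself obeys Theorem 1 or Theorem 3. So Theorem 5 is optimal to leading order when $T=o(L)$ and $n/L\to\infty$.

## 7 Additional Related Works

**One-Sided Noise.** Case, Honaker and Movahedi [2] analyze truncated Laplace and geometric padding, and [13] proves optimality for a single release. Neither bounds the cost of splitting a secret total among colluding parties. The negative binomial parameters in [2, Section 3.5] are derived from the atom at zero and the right tail. They do not control the rest of the left defect, so they do not contradict Remark 2.

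Feldman, McMillan and Talwar [5] study distributed dummies under subsampling and many compositions. In their experiments, negative binomial noise is comparable to the optimized noise of [13]. That regime is outside the range of our theorems.

**Distributed Noise.** Distributed noise generation goes back to [3], and infinitely divisible noise is standard in the shuffle model [1, 7]. The closest result to ours is [7]. It gives mean $O(L/\epsilon)$ for $\epsilon<1$, and a variance lower bound $\Omega_\epsilon(L)$ for nonnegative infinitely divisible noise. We know of no earlier optimal constant for that class, and of no earlier lower bound beyond the price $1/\gamma$ for correlated nonnegative shares.

**Techniques.** Shi et al. [9] let a sparse random set of users add noise. Harrison and Manurangsi [8] combine coarse and fine divisible noise in the two-sided setting. The exponent $g(\epsilon)$ for unit bursts is the usual Poisson tail rate; see [10] for its use in shuffle privacy. Moment generating functions were used for pure-DP shuffle lower bounds in [6]. The single-sign-change comparison in Lemma 1 is a classical device. The proof of Theorem 5 follows the common-threshold argument of the sparse vector technique [4].

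## 8 Conclusions and Future Work

With many parties and a constant corrupted fraction, the single-party optimum for one-sided noise cannot be reached, even with a trusted dealer. We determined the leading constant of the loss as $\delta\to0$, with and without correlation between the parties.

Three questions remain open: the exact constant when $n=\Theta(L)$, the exact constant for $T=\Omega(L)$ releases, and the size of the second-order term, on which performance at practical values of $\delta$ depends.

## A Proof of Proposition 1

Fix $b$, and put $\sigma=s_bb$ and $v=\epsilon b-\sigma>0$. Then
$$\sigma=d(v)<\log\frac{1-\gamma e^{-v}}{\beta}\le\frac{\gamma v}{\beta}.$$
Hence $\sigma<\gamma(\sigma+v)$, that is, $s_b<\gamma\epsilon$.

Next put $x=e^{-\sigma}\gamma e^{-v}=\gamma e^{-\epsilon b}$ and $y=e^{-\sigma}(1-\gamma e^{-v})$. Expanding the logarithms gives
$$\Big[x\log\frac x\gamma-x+\gamma\Big]+\Big[y\log\frac y\beta-y+\beta\Big]=e^{-\sigma}\big(d(v)-\sigma\big)+1-e^{-\sigma}=1-e^{-\sigma}.$$
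The first bracket equals $\gamma g(\epsilon b)$ and the second is nonnegative. So $\gamma g(\epsilon b)\le1-e^{-\sigma}<s_bb$. Taking the maximizer for $s_I$ gives $s_I<s_D$.

Finally, $\epsilon/s_b=1+v_b/d(v_b)$, where $v_b$ solves $v_b+d(v_b)=\epsilon b$. This is at least $c(\beta)$. Consecutive points of $0,v_1,v_2,\dots$ are at most $\epsilon$ apart, and $v_b\to\infty$. By continuity, the minimum over $b$ tends to $c(\beta)$ as $\epsilon\to0$. The same argument applies to $u/(\gamma g(u))$ on the grid $u=\epsilon b$. ∎

## B Proof of Theorem 1

**A random coalition.** Let $\bar\beta=\beta-\sqrt{L/(2n)}\ge\beta/2$ and $\bar\gamma=1-\bar\beta$. Put each party in $C$ with probability $\bar\beta$, independently of everything else. Hoeffding's inequality gives $\Pr(|C|>t)\le\delta$. So every $[0,1]$-valued test $\phi$ of $C$ and its view satisfies
$$\mathbb E_f\,\phi\le e^\epsilon\,\mathbb E_{f+1}\,\phi+2\delta.\tag{5}$$

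Set
$$a=\epsilon-s_D,\qquad\tau=\sqrt{\frac{\log L}{L}},\qquad\eta=\epsilon\Big(\frac{\beta-\bar\beta}{\bar\beta}+\frac{\tau}{2\bar\beta^3}\Big),\qquad s=s_D+\eta.$$
For every integer $x\ge1$, monotonicity of $d$ gives
$$d(ax)\le d\big((\epsilon-s_x)x\big)=s_xx\le s_Dx.\tag{6}$$
The inequality $d(ax)\le s_Dx$ also holds at $x=0$.

Let $\bar d$ denote $d$ with $\bar\gamma$ in place of $\gamma$. Differentiation gives
$$\frac{\partial d(u)}{\partial\gamma}=\frac{1-e^{-u}}{1-\gamma}-e^{-u}\Big(u+\log\frac{1-\gamma e^{-u}}{1-\gamma}\Big)\le\frac{u}{1-\gamma}.$$
Therefore
$$\bar d(u)\le d(u)+u(\beta-\bar\beta)/\bar\beta.\tag{7}$$

**Change of measure.** Condition on all the shares and define
$$\Lambda=\prod_{i\notin C}e^{-aZ_i}\prod_{i\in C}\frac{1-\bar\gamma e^{-aZ_i}}{\bar\beta},\qquad Y=e^{-sZ}\Lambda.$$
Then $\Lambda$ is the density of the law $Q$ under which party $i$ is honest with probability $\bar\gamma e^{-aZ_i}$, independently over $i$. In particular, $\mathbb E[\Lambda\mid\text{shares}]=1$.

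Let $\ell_i$ be the logarithm of the $i$th factor of $\Lambda$, and put $u=aZ_i$. Under $Q$, the variable $\ell_i$ has mean $\bar d(u)$. It equals $-u$ with probability $\bar\gamma e^{-u}$. Otherwise it lies between $0$ and $\min\{u/\bar\beta,\log(1/\bar\beta)\}$. Hence
$$\mathbb E_Q\,\ell_i^2\le u^2e^{-u}+\frac u{\bar\beta}\log\frac1{\bar\beta}\le u+\frac u{\bar\beta}\Big(\frac1{\bar\beta}-1\Big)\le\frac u{\bar\beta^2}.$$
We have $e^y\le1+y+\frac12y^2\max\{1,e^y\}$ and $e^{\tau\ell_i}\le1/\bar\beta$. With (6), (7) and $a\le\epsilon$, these give
$$\mathbb E_Q\,e^{\tau\ell_i}\le\exp\Big(\tau\bar d(u)+\frac{\tau^2u}{2\bar\beta^3}\Big)\le e^{\tau sZ_i}.$$
Multiplying over $i$ yields $\mathbb E_QY^\tau\le1$. For any $\lambda>0$, Markov's inequality then gives
$$\mathbb E\big[\min\{1,\lambda Y\}\mid\text{shares}\big]\ge\lambda e^{-sZ}\,Q(\lambda Y\le1)\ge\lambda e^{-sZ}(1-\lambda^\tau).\tag{8}$$

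**The test.** Given the release $y$, the adversary computes
$$\widehat Y=\exp\Big(-(a+s)\Big(y-f-\sum_{i\in C}Z_i\Big)\Big)\prod_{i\in C}e^{-sZ_i}\,\frac{1-\bar\gamma e^{-aZ_i}}{\bar\beta}.$$
On input $f$, we have $\widehat Y=Y$. On input $f+1$, we have $\widehat Y=e^{-\epsilon-\eta}Y$, because $a+s=\epsilon+\eta$.

Let $M_f=\mathbb E_f\,e^{-sZ}=\mathbb E_fY$. Apply (5) to $\phi=\min\{1,\lambda\widehat Y\}$. Using (8) on the left and $\phi\le\lambda\widehat Y$ on the right,
$$\lambda(1-\lambda^\tau)M_f\le\lambda e^{-\eta}M_{f+1}+2\delta.$$
Choose $\lambda^\tau=1-e^{-\eta/2}$. Then
$$M_f\le e^{-\eta/2}M_{f+1}+2e^{\eta/2}\delta/\lambda.\tag{9}$$
Take the supremum over $f$, which is at most $1$. Since $\Omega(\tau)\le\eta\le O(1)$,
$$\sup_fM_f\le2e^{\eta/2}\delta\,(1-e^{-\eta/2})^{-1-1/\tau}\le\exp\big(-L+O(\sqrt{L\log L})\big).\tag{10}$$
Jensen's inequality gives $\mathbb E_fZ\ge s^{-1}\log(1/M_f)$. Since $s=s_D+O(\tau+\sqrt{L/n})$, the bound on the mean follows.

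For Remark 1, iterate (9) only $\lceil2L/\eta\rceil=O(L^{3/2})$ times. This adds at most $\delta$ to the bound on $M_f$. For an oblivious scheme, use $M_f=M_{f+1}$. If shares are at most $B$, then (6) is needed only for $x\le B$.

**Maximal magnitude.** Privacy against the empty coalition gives
$$\Pr\nolimits_{f+1}(Z\ge z)\le e^\epsilon\Pr\nolimits_f(Z\ge z+1)+\delta.$$
Starting from $\Pr_0(Z\ge R+1)=0$, with $R$ an integer, induction gives
$$\Pr\nolimits_j(Z\ge R+1-j)\le\frac{\delta e^{\epsilon j}}{e^\epsilon-1}.$$
This is at most $1/2$ for some integer $j=L/\epsilon-O(1)$. For that $j$, we have $M_j\ge\frac12e^{-s(R-j)}$. Comparing with (10) gives $R-j\ge L/s_D-O(\mathcal E)$. ∎

## C Proof of Lemma 1

Let $w$ be the mass function of $W$, extended by zero to $\mathbb Z$. For $j\ge1$,
$$\frac{w(j)}{w(j-1)}=e^{-\epsilon}\,\frac{j+r-1}{j}.\tag{11}$$
Thus $w(j)\le e^\epsilon w(j+1)$ for all $j$. Convolution preserves this inequality, so the right defect is zero.

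**A majorant.** Put $u=\epsilon_0b$. Fix $v$, and let
$$\alpha(h)=\Pr(V=v,H=h),\qquad\tilde\alpha(h)=\sup_{j\ge h}\alpha(j)e^{-u(j-h)}.$$
Then $\tilde\alpha\ge\alpha$, and $\psi(h)=\tilde\alpha(h)e^{-uh}$ is nonincreasing. Telescoping gives
$$\tilde\alpha(h)-\alpha(h)\le\sum_{i>h}e^{-u(i-h)}\big(\alpha(i)-e^u\alpha(i-1)\big)_+.$$
Summing over $h$ and $v$,
$$\sum_{v,h}\big(\tilde\alpha(h)-\alpha(h)\big)\le\frac{\Delta_u^-(H|V)}{e^u-1}.\tag{12}$$
Define $p(m)=\sum_h\alpha(h)w(m-bh)$, and define $\tilde p$ in the same way from $\tilde\alpha$. We show that $\tilde p(m)\le e^{\epsilon_1}\tilde p(m-1)$ for all $m$.

**Reduction to an exponential.** By (11), there is a $J$ such that $\kappa(j)=w(j)-e^{\epsilon_1}w(j-1)$ is nonnegative for $j\le J$ and nonpositive for $j>J$. Let $h_0=\lceil(m-J)/b\rceil$. Then $(\psi(h)-\psi(h_0))\,\kappa(m-bh)\le0$ for every $h$. Consequently,
$$\tilde p(m)-e^{\epsilon_1}\tilde p(m-1)=\sum_h\psi(h)e^{uh}\kappa(m-bh)\le\psi(h_0)\big(G(m)-e^{\epsilon_1}G(m-1)\big),$$
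where $G(m)=\sum_he^{uh}w(m-bh)$. All these sums converge absolutely.

**The exponential case.** Let $\rho=e^{-\epsilon-\epsilon_0}$ and $W'\sim\mathrm{NB}(r,\rho)$. Then
$$G(m)=e^{\epsilon_0m}\sum_{j\equiv m\ (\mathrm{mod}\ b)}e^{-\epsilon_0j}w(j)\ \propto\ e^{\epsilon_0m}\Pr(W'\equiv m\ \mathrm{mod}\ b).$$
The characteristic function of $W'$ at $2\pi j/b$ has modulus
$$\left(1+\frac{\sin^2(\pi j/b)}{\sinh^2((\epsilon+\epsilon_0)/2)}\right)^{-r/2}.$$
By Fourier inversion, each residue has probability between $(1-\zeta)/b$ and $(1+\zeta)/b$, where $\zeta=\zeta(b,r)\le1/2$. Hence
$$\frac{G(m)}{G(m-1)}\le e^{\epsilon_0}\,\frac{1+\zeta}{1-\zeta}\le e^{\epsilon_0+3\zeta}\le e^{\epsilon_1}.$$
This proves the claim about $\tilde p$. Since $p\le\tilde p$, it follows that
$$\big(p(m)-e^{\epsilon_1}p(m-1)\big)_+\le e^{\epsilon}\big(\tilde p(m-1)-p(m-1)\big).$$
Sum over $m$ and $v$, and apply (12). ∎

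## D Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* We have $S=bH+W$, where $H=\sum_{i\notin C}K_i$ and $W\sim\mathrm{NB}(r,e^{-\epsilon})$ is independent of $(V,H)$. Given $(V,H)$, the $V$ visible bursts are placed uniformly and independently in $C$. The coalition's $W_i$ are independent of everything else. This proves the claim about the coalition's shares.

Put $\epsilon_0=\epsilon-2\eta\ge\epsilon/2$ and $u=\epsilon_0b$.

In dealer mode, for $j+h\le\omega$,
$$\Pr(V=j,H=h)=\pi_0\,e^{\sigma(j+h)}\binom{j+h}{h}\gamma^h\beta^j,\qquad\pi_0\le e^{-\sigma\omega}.$$
For $h\ge1$, the ratio of this to the mass at $(j,h-1)$ is (4). Let $v=(\epsilon-s_D)b$, so that $\sigma+v=u$ and $d(v)=s_Db\ge\sigma$. The ratio is at most $e^u$ whenever $h>\gamma e^{-v}(j+h)$. By the binomial Chernoff bound,
$$\Delta^-_u(H|V)\le\Pr(H\le\gamma e^{-v}K)\le\sum_{x=0}^\omega\pi_0e^{\sigma x}e^{-x\,d(v)}\le(\omega+1)e^{-\sigma\omega}=O(\delta/L).$$

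In independent mode, $H\sim\mathrm{Poisson}(\mu)$ is independent of $V$, and consecutive masses have ratio $\mu/h$. By the Poisson Chernoff bound,
$$\Delta^-_u(H|V)\le\Pr(H\le\mu e^{-u})\le e^{-\mu g(u)}=\delta/L.$$

In both modes, Lemma 1 with $\epsilon_1=\epsilon-\eta$ gives the stated defects.

For the moments, note that $r=O(\log L)$. The sum $W_{\rm all}=\sum_iW_i\sim\mathrm{NB}(r/\gamma,e^{-\epsilon})$ is stochastically dominated by a sum of $\lceil r/\gamma\rceil$ geometric variables. So $\|W_{\rm all}\|_k=O(\log L)$.

In dealer mode, $bK\le b\omega=L/s_D+O(\eta L+\log L)$.

In independent mode, $\sum_iK_i$ is Poisson with mean $\mu/\gamma$. Its $k$th moment is a monic polynomial of degree $k$ in that mean, so its $k$-norm is $\mu/\gamma+O(1)$. Since $g'\le1$, we have $\gamma g(u)/b\ge s_I-2\eta$. Thus $b\mu/\gamma\le L/s_I+O(\eta L+\log L)$. ∎

*Proof of Theorem 2.* Run dealer mode with $\eta=1/L$. By Lemma 2, it is $(\epsilon,O(\delta/L),t)$-private. To bound the noise, observe that
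$$\mathbb E\,e^{(\epsilon-1/L)W_{\rm all}}=\Big(\frac{1-e^{-\epsilon}}{1-e^{-1/L}}\Big)^{r/\gamma}\le(2L)^{r/\gamma}.$$
Hence $\Pr(W_{\rm all}>R_1)\le\delta/L$ for some $R_1=L/\epsilon+O(\log^2L)$.

Let the dealer sample the $W_i$ and reset all of them to zero when $W_{\rm all}>R_1$. This changes each view by at most $\delta/L$ in total variation. It therefore adds at most $(1+e^\epsilon)\delta/L$ to the additive privacy parameter, which stays below $\delta$ for large $L$. The moments do not increase, and $Z\le b\omega+R_1$ always. ∎

## E Proof of Theorem 3

The upper bound is Lemma 2 in independent mode with $\eta=1/L$.

For the lower bound, let $\mu=\mathbb EZ$. We may assume $\mu\le L/s_I$. Corrupt the $t$ parties with the largest means. The honest sum $S$ then has mean at most $\gamma\mu$, and each honest share has mean at most $m=\mu/t=O(L/n)$. Sums and products below run over the honest parties.

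Let $\eta=L^{-1/2}$, $\theta=\epsilon+\eta$ and $Y_i=e^{-\theta Z_i}$. Jensen's inequality gives $M_i=\mathbb EY_i\ge e^{-\theta m}$. Let $Q$ be the product law with density $\Lambda=\prod_iY_i/M_i$. Since $-M_i\log M_i\le1-M_i$,
$$\mathbb E_Q\log\frac{Y_i}{M_i}\le\frac{\mathbb E[Y_i\log Y_i-Y_i+1]}{M_i}\le e^{\theta m}\,\mathbb E\,g(\theta Z_i).$$
So $\mathbb E_Q\log\Lambda\le D:=e^{\theta m}\sum_i\mathbb E\,g(\theta Z_i)$. From $x^2e^{-x}\le x$ we also get
$$\sum_i\mathbb E_Q(\theta Z_i)^2\le A:=e^{\theta m}\theta L/s_I=O(L).$$

The variables $\theta Z_i$ are nonnegative and independent under $Q$. The Chernoff method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$Q(\log\Lambda>D+y)\le Q\big(\theta S<\mathbb E_Q[\theta S]-y\big)\le e^{-y^2/(2A)}.$$
Take $y=\sqrt{2A\log L}$ and $\lambda=e^{-D-y}$, so that $Q(\lambda\Lambda\le1)\ge1-1/L$.

The adversary evaluates $\min\{1,\lambda\Lambda\}$ under the hypothesis that the input is $f$. On input $f+1$, the computed value of $\Lambda$ is multiplied by $e^{-\theta}$. Privacy gives
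$$\lambda(1-1/L)\le\lambda e^{-\eta}+\delta.$$
Thus $\lambda=O(\delta\sqrt L)$, and
$$e^{\theta m}\sum_i\mathbb E\,g(\theta Z_i)\ge L-O(\sqrt{L\log L}).\tag{13}$$
For $x\in\mathbb N$, we have $g(\theta x)\le g(\epsilon x)+\eta x\le(s_I/\gamma+\eta)x$. The left side of (13) is therefore at most $(1+O(L/n))(s_I+\eta)\mu$. Rearranging proves the theorem.

For Remark 2, the derivation of (13) applies to any splitting of a private honest sum of mean $O(L)$ into independent nonnegative parts of mean at most $m=O(1)$. Split the compound Poisson sum into $N$ identically distributed parts and let $N\to\infty$. Since $g$ is bounded and $g(0)=0$, the left side of (13) tends to
$$\sum_b\nu_bg(\theta b)\le\sum_b\nu_bg(\epsilon b)+O(\sqrt L).\qquad∎$$

## F Proof of Theorem 4

**Lower bound.** Fix $|C|=t$, and let $S$ be the honest sum. The coalition learns $y=f+S$. Put $\theta=\epsilon+1/L$ and $M_f=\mathbb E_fe^{-\theta S}$. The test $\min\{1,e^{-\theta(y-f)}\}$ gives $M_f\le e^{-1/L}M_{f+1}+\delta$. Hence $\sup_fM_f\le2L\delta$, and Jensen's inequality gives $\mathbb E_fS\ge L/\epsilon-O(\log L)$. The average of $\mathbb E_fS$ over all such $C$ is $\gamma\,\mathbb E_fZ$.

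**Upper bound.** Put $h=\gamma n$, $\xi=\sqrt{n/L}\le1/2$, $\sigma=(1-\xi)\epsilon$ and
$$\omega=\left\lceil\frac1\sigma\Big(\frac Lh+\frac1\xi+\log\frac1{1-e^{-\xi\epsilon}}\Big)\right\rceil.$$
Party $i$ uses $Z_i=K_i+W_i$, with $\Pr(K_i=x)\propto e^{\sigma x}$ on $\{0,\dots,\omega\}$ and $W_i\sim\mathrm{NB}(1/h,e^{-\epsilon})$, all independent. The honest $W_i$ sum to a geometric variable. Adding it makes the right defect zero and does not increase the left defect. It remains to bound the left defect of $H=\sum_{i\notin C}K_i$.

Let $N(m)$ count the vectors in $\{0,\dots,\omega\}^h$ with sum $m$, so that $\Pr(H=m)\propto N(m)e^{\sigma m}$. Decrementing one positive coordinate gives
$$mN(m)=\sum_{|x|=m}\sum_ix_i=\sum_{|x'|=m-1}\ \sum_{i:\,x'_i<\omega}(x'_i+1)\le(m-1+h)N(m-1).$$
So $\Pr(H=m)\le e^\epsilon\Pr(H=m-1)$ whenever $m\ge h/(\xi\epsilon)$. The left defect is at most
$$\Pr\Big(H<\frac h{\xi\epsilon}\Big)\le e^{h/\xi}\,\mathbb Ee^{-\epsilon H}\le\Big(\frac{e^{1/\xi-\sigma\omega}}{1-e^{-\xi\epsilon}}\Big)^h\le\delta.$$
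Finally, $\mathbb EZ\le n\omega+O(1)=L/(\gamma\epsilon)+O(\sqrt{nL})$. ∎

## G Proof of Theorem 5

Run Algorithm 1 once with $\eta=\sqrt{T/L}$. In every round, party $i$ sends its fixed share $Z_i$ plus a fresh $\mathrm{NB}(1/(\gamma n),e^{-\eta/(2T)})$ variable. By Lemma 2, the expected noise per round is at most
$$L/s+O(\eta L+\log L)+\frac{2T}{\gamma\eta}=L/s+O(\sqrt{TL}).$$

The fresh honest noise in each round is geometric. Its mass function $q$ satisfies $q(x)\le e^{\eta/T}q(x+i)$ for all $x\in\mathbb Z$ and $i\in\{0,1,2\}$.

Give the adversary $V$ at the start. Fix its own coins and the independent coins that generate its shares, and subtract those shares from the releases. A transcript $(v,y_1,\dots,y_T)$ then determines all the queries. Let $f_j$ and $f'_j$ be their values on two adjacent datasets, and let $p$ be the mass function of $(V,S)$. On the first dataset, the transcript has probability
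$$\sum_mp(v,m)\prod_jq(y_j-f_j-m).$$

By Lemma 2, $p(v,m)\le e^{\epsilon-\eta}p(v,m-1)+E(v,m)$ for some $E\ge0$ of total mass at most $\delta$. The part involving $E$ sums to at most $\delta$ over all transcripts.

For the other part, note that $1+f_j-f'_j\in\{0,1,2\}$. Therefore
$$\prod_jq(y_j-f_j-m)\le e^\eta\prod_jq\big(y_j-f'_j-(m-1)\big).$$
That part is thus at most $e^\epsilon$ times the probability of the transcript on the second dataset. ∎
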